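\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\newtheorem{cor}[tm]{Corollary}
\newtheorem{assumption}[tm]{Assumption}
\newtheorem{exmp}[tm]{Example}
\newtheorem{rk}[tm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title[Time-changed equations with Sobolev or BV drift]{Time-changed Stochastic Equations with Sobolev or BV Drift and Optimal Control without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $dX=\mu(X)dt+dB_{E_t}$ in $\R^d$, where $E$ is an inverse $\alpha$-stable subordinator, so that the noise is at rest at almost every time. The drift is bounded, has bounded divergence, and lies in $W^{1,p}_{loc}$ or in $BV_{loc}$ (counted as $p=1$). We prove that there is a strong solution, unique among solutions with bounded densities at positive times, from every initial point if $p>\alpha d/2$. Otherwise this holds outside a set of Hausdorff dimension at most $d-2p/\alpha$. For $1\le p<\alpha d/2$ this dimension is attained. By the same method, a time-changed control problem with additive noise, quadratic control cost and arbitrary $C_b^2$ rewards has exactly one optimal control from every initial state. No concavity is assumed, and the controller may or may not know the future of the clock.
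\end{abstract}

\maketitle

\section{Introduction}

Many systems feel noise only part of the time. The price of an illiquid asset stays put between trades, while interest and consumption keep accruing. A standard model for such noise is the sub-diffusion $B_{E_t}$, a Brownian motion run with the inverse $E$ of an independent subordinator. A decision maker then faces two clocks: the noise moves with $dE_t$, and the decisions act with $dt$.

Nane and Ni \cite{NN} formulated a control problem with these two clocks and gave a sufficient maximum principle under concavity assumptions. Zhang and Chen obtained necessary conditions and sufficient conditions for optimality \cite{ZC1,ZC2}, and characterized the value function as a viscosity solution \cite{ZC3}. To our knowledge, these works do not show that an optimal control exists, or is unique, for general non-concave data. The natural route is to insert the optimal feedback into the state equation. This feedback is the gradient of a semiconvex function. It has bounded variation but need not be continuous, so the Lipschitz theory of time-changed equations \cite{Ko} does not apply.

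For Brownian noise there is no such obstacle, since every bounded drift gives a unique strong solution \cite{Ve}. See \cite{KR} for unbounded drifts and \cite{BLM} for fractional noise. These results use noise that oscillates all the time. When the subordinator has no drift, $B_{E_t}$ is constant on intervals that fill almost the whole time axis, and there the equation is an ordinary one. For ordinary equations with Sobolev or BV drift, DiPerna and Lions \cite{DL} and Ambrosio \cite{Am} construct a flow from almost every point. Their theory, like its stochastic version in \cite{Fi}, does not treat a prescribed initial point.

We determine how far sub-diffusive noise closes this gap. Consider
\begin{equation}\label{SDE}
dX(t)=\mu(t,X(t))\,dt+dB_{E_t},\qquad X(0)=x\in\R^d .
\end{equation}
Let the subordinator be $\alpha$-stable, and let $\mu$ be bounded and autonomous with bounded divergence. Suppose $\mu\in W^{1,p}_{loc}$, or $p=1$ and $\mu\in BV_{loc}$. Theorem \ref{main} gives a strong solution, unique among solutions with bounded densities at positive times, from \emph{every} $x$ as soon as
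\begin{equation}
p>\frac{\alpha d}{2}.
\end{equation}
In the plane this covers $BV$ for every $\alpha\in(0,1)$. For $p\le\alpha d/2$ the exceptional initial points form a set of dimension at most $d-2p/\alpha$. For $1\le p<\alpha d/2$, Theorem \ref{sharp} gives a drift for which the points with no strong solution form a set of exactly this dimension. At $p=\alpha d/2$ we do not decide whether the exceptional set must be empty.

The method also applies to optimal feedbacks, in every dimension and for every driftless subordinator with infinite L\'evy measure. For
\begin{gather}
dX(t)=\big(\mu_0(X(t))+u(t)\big)dt+dB_{E_t},\qquad X(0)=x,\label{state}\\
J(u)=\EE\Big[\int_0^T\Big(f(X(t))-\frac{|u(t)|^2}{2}\Big)dt+\int_0^Tg(X(t))\,dE_t+h(X(T))\Big],\label{perf}
\end{gather}
with arbitrary $\mu_0,f,g,h\in C_b^2$, Theorem \ref{control} shows that $J$ has exactly one maximizer for every $x$. It covers the information structures of \cite{NN}, \cite{ZC2} and \cite{ZC3} at once. Only additive Brownian noise is treated in this paper.

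As in \cite{NN}, we condition on the whole clock. Uniqueness is proved with the logarithmic functional of Crippa and De Lellis \cite{CD}. The closest earlier use of it is by Champagnat and Jabin \cite{CJ}, who combine it with density bounds to obtain strong solutions for Sobolev coefficients. For a BV drift this functional does not give uniqueness. It only bounds the probability that two solutions separate by a multiple of the elapsed time. Our observation is that separation cannot begin inside an interval of rest, and that finitely many such intervals carry nearly all the time. For Brownian noise and unbounded drifts, equations with a unique law but no strong solution were recently built in \cite{HR,LZ}. Our example uses alternating shears and the two-point motion, as in work on turbulent transport \cite{LR,Ro}.

Section 2 contains the preliminary estimates. Section 3 proves existence and uniqueness, Section 4 proves sharpness, and Section 5 solves the control problem.

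\section{Preliminaries}

Let $D$ be a subordinator with Laplace exponent
\[
\phi(\lambda)=\int_0^\infty(1-e^{-\lambda r})\,\nu(dr),\qquad \nu((0,\infty))=\infty,
\]
and let $E_t=\inf\{s:D_s>t\}$. We call $D$ the \emph{clock}. It is $\alpha$-stable if $\phi(\lambda)=\lambda^\alpha$ with $0<\alpha<1$. Let $\mathcal J$ be its set of jump times. For $s\in\mathcal J$, the interval $I_s=[D_{s-},D_s]$ is a \emph{pause}, of length $r_s$. We have $E=s$ on $I_s$, and the pauses with $s\le S$ cover $[0,D_S]$ up to a null set. Balls are denoted by $\BB_R(x)$, and the semigroup of Brownian motion by $P_s$.

Take a filtration $(\mathcal H_s)$ such that $D$ is $\mathcal H_0$-measurable and $B$ is a $d$-dimensional $(\mathcal H_s)$-Brownian motion. A \emph{drifted sub-diffusion} is a process
\[
X(t)=x+A(t)+B_{E_t},\qquad A(0)=0,
\]
where $A(\cdot\wedge D_s)$ is $\mathcal H_s$-measurable and $A$ is Lipschitz with a constant $K$ depending at most on $D$. It \emph{solves} \eqref{SDE} if $\dot A(t)=\mu(t,X(t))$ for a.e.\ $t$. A solution is \emph{strong} if $X(t)$ is measurable for the completion of $\sigma(D,B_{\cdot\wedge E_t})$. Equations on $[0,T]$ are included by setting the drift to zero after $T$. We write $\PP^D$ and $\EE^D$ for conditioning on the clock. For almost every clock, $B$ remains a Brownian motion under $\PP^D$ in the filtration generated by $B_{\cdot\wedge s}$ and $A(\cdot\wedge D_s)$.

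\begin{assumption}\label{flow}
(Flow on the pauses) For almost every clock there are constants $K,c\ge0$ and, for each pause $I_s=[a,b]$, a Borel map $\Psi_s:I_s\times\R^d\to\R^d$ that is $K$-Lipschitz in $t$, with $\Psi_s(a,y)=y$ and
\[
|\{y:\Psi_s(t,y)\in G\}|\le e^{c(t-a)}|G|\qquad\text{for all Borel }G\subset\R^d .
\]
\end{assumption}

We say that $X$ \emph{follows} $\Psi$ if, for almost every clock, $X(t)=\Psi_s(t,X(D_{s-}))$ on every pause $I_s$, $\PP^D$-a.s.

\begin{lem}\label{law}
(Law of a Drifted Sub-diffusion) Let $X$ be a drifted sub-diffusion. The following hold for almost every clock.
\begin{enumerate}
\item[(i)] For each $s\in\mathcal J$, $X(D_{s-})$ has a density under $\PP^D$.
\item[(ii)] If $X$ follows a flow $\Psi$ as in Assumption \ref{flow}, then $x$ and $\Psi$ determine the $\PP^D$-law of $(X,B)$.
\item[(iii)] In that case, for all $t>0$,
\begin{equation}\label{dens}
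\PP^D(X(t)\in dy)\le C_d\,e^{ct}E_t^{-d/2}\,dy .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Put $k(v,s)=(r_v\wedge1)(s-v)^{-1/2}$ and
\[
\Xi_m(s)=\sum_{v_m<\dots<v_1<s}k(v_1,s)\,k(v_2,v_1)\cdots k(v_m,v_{m-1}),
\]
where the $v_i$ run over $\mathcal J$. Let $c_\nu=\int(r\wedge1)\nu(dr)$. The Mecke formula for the Poisson process of jumps gives $\EE\,\Xi_m(s)=(c_\nu\sqrt{\pi s})^m/\Gamma(1+m/2)$. Hence almost surely
\begin{equation}\label{chain}
\sum_mC^m\,\Xi_m(s)<\infty\qquad\text{for all }C>0
\end{equation}
at every rational $s$. By the Mecke formula again, \eqref{chain} also holds at every $s\in\mathcal J$. Fix such a clock, with no rational jump time, and fix a horizon $S$.

The process $Y_s=X(D_s)$ equals $x+B_s$ plus the sum of its jumps. These occur at times $v\in\mathcal J$ and have size at most $Kr_v$. Also $Y_{s-}=X(D_{s-})$. For $F\in C_b^2$ and $u<s\le S$, It\^o's formula gives
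\begin{equation}\label{duh}
\EE^D[F(Y_{s-})|\mathcal H_u]=P_{s-u}F(Y_u)+\sum_{u<v<s}\EE^D\big[P_{s-v}F(Y_v)-P_{s-v}F(Y_{v-})\,\big|\,\mathcal H_u\big].
\end{equation}
Since $|\nabla P_tF|\le t^{-1/2}\|F\|_\infty$, the term with index $v$ is at most $Ck(v,s)\|F\|_\infty$, where $C=K\max(1,D_S)$. For $s\in\mathcal J\cup\mathbb Q$ these bounds are summable, so \eqref{duh} extends to bounded Borel $F$. Taking $u=0$ and the indicator of a null set proves (i).

Let $Y^n$ be the Brownian motion from $x$ that is moved by $\Psi_v(D_v,\cdot)$ at the locally finitely many times $v$ with $r_v>1/n$. It also satisfies \eqref{duh}. We claim that its finite-dimensional laws at rational times converge in total variation to those of $Y$. Suppose this is known for times $0=u_0<\dots<u_j=u$. Let $\delta(s)\le2$ be the upper limit, as $n\to\infty$, of the total variation distance between the laws of $(Y_{u_0},\dots,Y_{u_j},Y_{s-})$ and of the same vector for $Y^n$. Apply \eqref{duh} to both processes, with the earlier values as parameters of $F$. Once $1/n<r_v$, the term with index $v$ involves the same function of the position at $v-$ for both. Dominated convergence gives
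\[
\delta(s)\le C\sum_{u<v<s}k(v,s)\,\delta(v),\qquad s\in(\mathcal J\cup\mathbb Q)\cap(u,S].
\]
Iterating, $\delta(s)\le2C^m\Xi_m(s)\to0$. This proves the claim, and also that $Y^n_{s-}\to Y_{s-}$ in law for $s\in\mathcal J$. Since $(X,B)$ is a function of $Y$, (ii) follows.

For (iii) we use Nash's argument \cite{Na}. The law of $Y^n_{s-}$ is obtained by alternating heat flows of total duration $s$ with finitely many push-forwards. After division by $e^{cr_v}$, each push-forward and its adjoint are contractions of $L^1$ and $L^2$. If $\|w\|_1\le1$, Nash's inequality shows that $\|w\|_2^{-4/d}$ grows at rate at least $c_d>0$ under the heat flow. The contractions do not decrease this quantity. So the normalized evolution over $[0,s/2]$ has norm at most $Cs^{-d/4}$ from $L^1$ to $L^2$. By duality, the evolution over the second half has the same bound from $L^2$ to $L^\infty$. Thus the densities of $Y^n_{s-}$ and $Y_{s-}$ are at most $C_de^{cD_{s-}}s^{-d/2}$. Applying $\Psi_s(t,\cdot)$ gives \eqref{dens} on $I_s$. The pauses are dense and $X$ and $E$ are continuous, so \eqref{dens} holds for all $t>0$.
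\end{proof}

For $w\in BV_{loc}$, let $|\nabla w|$ be the total variation measure of its gradient.

\begin{lem}\label{log}
(Logarithmic Estimate) Let $w\in BV_{loc}(\R^d;\R^d)$, and let $U,U'$ be random vectors, each with density at most $\varrho$. For all $\varepsilon,R>0$,
\[
\EE\Big[\frac{|w(U)-w(U')|}{\varepsilon+|U-U'|}\,;\ U,U'\in\BB_R(x)\Big]\le C_d\,\varrho\,|\nabla w|(\BB_{9R}(x))\log\Big(2+\frac R\varepsilon\Big).
\]
\end{lem}

\begin{proof}
We may assume $\varepsilon\le R$. Let $m_\delta(y)$ be the mean of $|w-w(y)|$ over $\BB_\delta(y)$. Then $\int_{\BB_R(x)}m_\delta\le\delta|\nabla w|(\BB_{R+\delta}(x))$. For $y,y'\in\BB_R(x)$, let $\delta$ be the least of the numbers $2^j\varepsilon$, $j\ge0$, that is at least $|y-y'|$. Then $\delta\le4R$ and $\delta\le2(\varepsilon+|y-y'|)$. Comparison with the mean of $w$ over $\BB_\delta(y)$ gives $|w(y)-w(y')|\le m_\delta(y)+2^dm_{2\delta}(y')$. Hence the quotient is at most
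\[
\sum_{\delta=2^j\varepsilon\le4R}\frac2\delta\big(m_\delta(y)+2^dm_{2\delta}(y')\big).
\]
Take expectations term by term.
\end{proof}

\begin{rk}\label{limits}
We use three standard facts about limits. Let $(A^n,A'^n)$ be a tight sequence of pairs of continuous processes, adapted as above.

First, along a subsequence $(A^n,A'^n,B,D)$ converges in law. In the limit, $B$ is a Brownian motion for the filtration generated by $D$, $B_{\cdot\wedge s}$ and $(A,A')(\cdot\wedge D_s)$, because independence passes to the limit.

Second, the law of $D$ is fixed, so the convergence is stable \cite{JM}. Thus test functionals need only be measurable in $D$, and continuous (or, for inequalities, nonnegative and lower semicontinuous) in the other variables.

Third, a tight sequence $X^n$ on one probability space converges in probability if every limit in law of pairs $(X^n,X^m)$, $n,m\to\infty$, lies on the diagonal \cite{GK}.
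\end{rk}

\section{Time-changed Equations with BV Drift}

In the next assumption and theorem, $\mu$ is a bounded Borel field. Both $\mu$ and its bound may depend on the clock.

\begin{assumption}\label{var}
(Variation near the initial point) There are $\kappa\in[0,d]$ and $\gamma>(d-\kappa)/2$ with $\int_0^1\phi(s^{-\gamma})ds<\infty$ such that, for almost every clock and every $T$, there is $C$ with
\[
|\nabla\mu(t,\cdot)|(\BB_R(x))\le CR^\kappa\qquad\text{for a.e. }t\le T\text{ and all }R\le T .
\]
\end{assumption}

For the $\alpha$-stable clock, a suitable $\gamma$ exists exactly when $\kappa>d-2/\alpha$. Since $\phi(\lambda)\le C(1+\lambda)$, the condition $\kappa>d-2$ suffices for every clock.

\begin{tm}\label{pu}
(Pathwise Uniqueness) Suppose Assumptions \ref{flow} and \ref{var} hold. Let $X,X'$ solve \eqref{SDE} with the same filtration and the same $(B,D)$, and let both follow $\Psi$. Then $X=X'$ almost surely.
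\end{tm}

\begin{proof}
Fix $S$. We have $\int_0^S\int\min(1,rs^{-\gamma})\nu(dr)ds<\infty$, so almost surely
\begin{equation}\label{sum}
\sum_{s\le S}r_s\,s^{-\gamma}<\infty .
\end{equation}
Also $D_s/s\to0$ almost surely as $s\downarrow0$ \cite[Chapter III]{Be}. Fix a clock with these properties. Choose $0<\theta<1/2$ with $d/2-\theta\kappa\le\gamma$, and let
\[
\Omega_\Lambda=\{|B_s|+KD_s<\Lambda s^\theta\text{ for all }0<s\le S\}.
\]
Then $\PP^D(\Omega_\Lambda)\to1$ as $\Lambda\to\infty$. On $\Omega_\Lambda$ both solutions stay in $\BB_{\Lambda s^\theta}(x)$ during $I_s$. Put $Z=X-X'$ and
\[
\xi_s(\varepsilon)=1_{\Omega_\Lambda}\int_{I_s}\frac{|\mu(t,X(t))-\mu(t,X'(t))|}{\varepsilon+|Z(t)|}\,dt .
\]
By \eqref{dens} and Lemma \ref{log}, for $\varepsilon\le1/2$ and $s\le S$,
\begin{equation}\label{one}
\EE^D\xi_s(\varepsilon)\le Cr_s\,s^{-d/2+\theta\kappa}\log(1/\varepsilon)\le C'r_s\,s^{-\gamma}\log(1/\varepsilon),
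\end{equation}
where $C'$ does not depend on $s$ or $\varepsilon$.

Let $\mathcal J_0$ be a finite subset of $\mathcal J$. Consider the event that $\Omega_\Lambda$ occurs and $\tau=\inf\{t:Z(t)\ne0\}<D_S$. If $Z$ vanishes at the start of a pause, it vanishes on the whole pause, because both solutions follow $\Psi$. So $\tau$ lies in no interval $[D_{s-},D_s)$. Hence there is $t_1\in(\tau,D_S)$ such that $Z(t_1)\ne0$ and $(\tau,t_1)$ meets no pause with index in $\mathcal J_0$. The function $Z$ is Lipschitz, $Z(\tau)=0$, and the remaining pauses cover almost all of $(\tau,t_1)$. Therefore
\[
\log\Big(1+\frac{|Z(t_1)|}{\varepsilon}\Big)\le\sum_{s\le S,\ s\notin\mathcal J_0}\xi_s(\varepsilon).
\]
After division by $\log(1/\varepsilon)$, the left side tends to $1$ as $\varepsilon\to0$. Fatou's lemma and \eqref{one} give
\[
\PP^D(\Omega_\Lambda,\ \tau<D_S)\le C'\sum_{s\le S,\ s\notin\mathcal J_0}r_s\,s^{-\gamma}.
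\]
By \eqref{sum}, the right side tends to zero as $\mathcal J_0\uparrow\mathcal J$. Now let $\Lambda\to\infty$ and $S\to\infty$.
\end{proof}

Call a solution \emph{regular} if, for almost every clock, the $\PP^D$-laws of $X(t)$ have densities that are bounded locally uniformly in $t>0$. This is the analogue of the selection rule in \cite{DL,Am}.

\begin{tm}\label{main}
(Strong Solutions from a Prescribed Point) Let $\mu$ be a deterministic bounded Borel field with $\operatorname{div}\mu\in L^\infty$. Suppose that $|\nabla\mu(t,\cdot)|(\BB_R(0))$ is locally bounded in $(t,R)$.
\begin{enumerate}
\item[(i)] For every $x$, equation \eqref{SDE} has a regular solution, and all regular solutions give the same law of $(X,B,D)$.
\item[(ii)] If Assumption \ref{var} holds at $x$, regular solutions are pathwise unique. The regular solution is strong, and is adapted to the completed filtration of $B_{E_\cdot}$ alone. It is the locally uniform limit in probability of the solutions with spatially mollified drift.
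\item[(iii)] Let the clock be $\alpha$-stable and $\mu$ autonomous. Let $\mu\in W^{1,p}_{loc}$ with $1\le p<\infty$, or let $p=1$ and $\mu\in BV_{loc}$. If $p>\alpha d/2$, the conclusions of (ii) hold for every $x$. If $p\le\alpha d/2$, they hold outside a set of Hausdorff dimension at most $d-2p/\alpha$.
\end{enumerate}
\end{tm}

\begin{proof}
We use the following form of Ambrosio's theorem \cite[Sections 5 and 6]{Am}. Under our hypotheses, on every interval $[a,b]$ there is a flow of integral curves of $\mu$, defined for almost every starting point. It satisfies the bound in Assumption \ref{flow} with $c=\|\operatorname{div}\mu\|_\infty$. Every probability measure on integral curves whose time marginals have uniformly bounded densities is carried by the curves of this flow. Let $\Psi$ consist of these flows, completed by constant curves on the exceptional null sets. Every regular solution follows $\Psi$, so Lemma \ref{law} gives uniqueness in law.

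Let $\mu_n$ be spatial mollifications of $\mu$, and let $X^n$ be the pathwise solutions with drift $\mu_n$. They are adapted to $B_{E_\cdot}$, and their drift parts are uniformly Lipschitz. By Lemma \ref{law} they satisfy \eqref{dens} with the same $c$. By Remark \ref{limits}, so does any limit $X$ in law. Let $\tilde\mu$ be continuous with $|\tilde\mu|\le\|\mu\|_\infty$. By \eqref{dens}, both
\[
\limsup_n\EE\int_0^T|\mu_n-\tilde\mu|(t,X^n(t))\,dt\qquad\text{and}\qquad\EE\int_0^T|\mu-\tilde\mu|(t,X(t))\,dt
\]
tend to zero as $\tilde\mu\to\mu$ in $L^1_{loc}$. So we may pass to the limit in the equation, and $X$ is a regular solution. This proves (i).

In (ii), pathwise uniqueness is Theorem \ref{pu}. Every limit in law of $(X^n,X^m)$ is a pair of regular solutions, so it lies on the diagonal. Hence $X^n$ converges in probability, and the remaining assertions follow.

For (iii), take $\beta\in[0,d]$ with $\beta>d-2p/\alpha$. Let $\lambda=|\nabla\mu|^pdy$, or $\lambda=|\nabla\mu|$ in the BV case. By the density theorem for Radon measures, $\limsup_{R\to0}R^{-\beta}\lambda(\BB_R(x))<\infty$ outside a set of zero $\beta$-dimensional Hausdorff measure. For $\beta=0$ this holds everywhere. At such points, H\"older's inequality gives Assumption \ref{var} with $\kappa=d-(d-\beta)/p>d-2/\alpha$. Take $\beta=0$ if $p>\alpha d/2$, and let $\beta\downarrow d-2p/\alpha$ otherwise.
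\end{proof}

\begin{rk}
Suppose that, from each starting time, $\dot y=\mu(t,y)$ has only one solution from almost every point. Then every solution of \eqref{SDE} follows $\Psi$ by Lemma \ref{law}(i), and is regular by Lemma \ref{law}(iii). In (iii) this is the case for continuous $\mu$ when $p>d$ \cite[Corollary 5.2]{CC}. For Sobolev fields with $p<d$, almost everywhere uniqueness of trajectories can fail \cite{BCD}.
\end{rk}

The divergence of an optimal feedback may be a singular measure, so it needs a separate statement. Write $\partial v$ for the subdifferential of a semiconvex function.

\begin{cor}\label{semi}
Let $\mu_0$ be bounded and Lipschitz. Let $v(t,y)$, $t\le T$, be measurable and possibly dependent on the clock. Suppose that $v(t,\cdot)$ is $L$-Lipschitz and $v(t,y)+L|y|^2/2$ is convex in $y$, where $L=L(D)<\infty$. Then, for every $x$, two drifted sub-diffusions from $x$ with the same filtration and noise coincide on $[0,T]$ if both satisfy
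\begin{equation}\label{incl}
\dot A(t)\in\mu_0(X(t))+\partial v(t,X(t))\qquad\text{for a.e. }t\le T .
\end{equation}
Moreover, $X(t)$ then has a density under $\PP^D$ for $0<t\le T$.
\end{cor}

\begin{proof}
Fix the clock and consider $\dot y\in\mu_0(y)+\partial v(t,y)$; compare \cite{LS}. Solutions exist forward and backward from every point, and the set reached at a given time from a given point is connected \cite[Sections 5 and 7]{De}. Any two solutions satisfy $\frac{d}{dt}|y-y'|^2\ge-2c_0|y-y'|^2$, where $c_0=L+\operatorname{Lip}\mu_0$. So for $a<t$ the backward map $y(t)\mapsto y(a)$ is well defined and $e^{c_0(t-a)}$-Lipschitz. By the area formula, almost every point has a countable preimage. This preimage is connected, so it is a single point. Using rational $t$, we see that the forward solution is unique from almost every point. The Lipschitz bound shows that the forward flow $\Psi$ satisfies Assumption \ref{flow} with $c=dc_0$.

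By Lemma \ref{law}, a solution of \eqref{incl} follows $\Psi$ and has densities. It therefore solves \eqref{SDE} with $\mu=\mu_0+\nabla v$. The function $w=v(t,\cdot)+L|\cdot-x|^2/2$ is convex, so its Hessian is dominated by the measure $\Delta w$. Integration by parts against a cutoff gives $\Delta w(\BB_R(x))\le C_dL(1+R)R^{d-1}$. Thus Assumption \ref{var} holds with $\kappa=d-1$ and $\gamma=3/4$, and Theorem \ref{pu} applies.
\end{proof}

\begin{exmp}
For a stable clock, Theorem \ref{main} applies at every point to every bounded autonomous planar BV field with bounded divergence. This includes a vortex sheet with $x$ on the sheet. For $d=1$ and any clock, Corollary \ref{semi} gives pathwise uniqueness for Peano's drift $\operatorname{sgn}(y)\min(1,|y|^a)$, $0<a<1$, started from $0$.
\end{exmp}

\section{Sharpness of the Exponent}

\begin{tm}\label{sharp}
(Failure of Strong Existence) Let the clock be $\alpha$-stable and let $1\le p<\alpha d/2$. There is a continuous, compactly supported, divergence-free $\mu\in W^{1,p}(\R^d;\R^d)$ with the following properties. The equation $\dot y=\mu(y)$ has exactly one solution through every point. The set of $x$ from which \eqref{SDE} has no strong solution on any interval $[0,T]$ has Hausdorff dimension $d-2p/\alpha$.
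\end{tm}

We need an inequality for two families of shears. Its cone decomposition is the one behind the Margulis expander \cite{GG}. For $\rho>0$ and $N\ge2$, put $\langle a\rangle=\operatorname{dist}(a,\rho\Z)$ and, on $\R^2$,
\[
T^1_\tau z=z+\tau N\langle z_2\rangle e_1,\qquad T^2_\tau z=z+\tau N\langle z_1\rangle e_2,\qquad\mathcal S_iF=\int_1^2F\circ T^i_\tau\,d\tau .
\]

\begin{lem}\label{shear}
If $0\le F\le1$ and $m=\int_{\R^2}F\le\rho^2/N^2$, then $\int_{\R^2}\min(\mathcal S_1F,\mathcal S_2F)^2\le10m/N$.
\end{lem}

\begin{proof}
Let $V_1=\{\langle z_1\rangle\le\min(\langle z_2\rangle,\rho/N)\}$. For fixed $z_2$, this set occupies at most a fraction $4/N$ of any horizontal interval of length $N\langle z_2\rangle$. By Fubini's theorem, $\int_{V_1}\mathcal S_1F\le4m/N$. Likewise $\int_{V_2}\mathcal S_2F\le4m/N$, where $V_2$ is defined with the indices exchanged.

Off $V_1\cup V_2$, both averaging intervals are longer than $\rho$. Call the row $z_2$ heavy if $\int F(z_1,z_2)dz_1>\rho/N$. On the other rows $\mathcal S_1F\le1/N$. Since $\int\mathcal S_1F=m$, they contribute at most $m/N$. The heavy values of $z_2$ have measure at most $Nm/\rho\le\rho/N$. So they occupy at most a fraction $1/N$ of each vertical averaging interval. By Fubini's theorem for $\mathcal S_2F$, they also contribute at most $m/N$.
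\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
\emph{Step 1: the drift.} The hypothesis forces $d\ge3$. Take a self-similar Cantor set $\mathcal C\subset\{y_1=0\}$ of any dimension less than $d-2p/\alpha$. Choose $q>2/\alpha$ with $\dim\mathcal C<d-qp$. Cover $\R^d\setminus\mathcal C$ by dyadic Whitney cubes $Q$, with disjoint interiors and $\operatorname{diam}Q\le\operatorname{dist}(Q,\mathcal C)\le4\operatorname{diam}Q$. Keep those of side $\ell\le\ell_0$, where $\ell_0$ is small, and set
\[
\omega=\ell^{-q},\qquad\rho=\ell^{q+2}.
\]
Let $\chi_Q\in C_c^\infty(\operatorname{int}Q)$ equal $1$ at distance at least $\ell^2$ from $\partial Q$, with $|\nabla^j\chi_Q|\le C\ell^{-2j}$ for $j\le2$. Let $\zeta$ be smooth and $1$-periodic, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\frac34]$. Define
\[
\psi_Q=\frac{\omega\rho^2}{2\pi}\,\chi_Q\Big[\zeta\Big(\frac{y_3}\rho\Big)\cos\frac{2\pi y_2}\rho-\zeta\Big(\frac{y_3}\rho+\frac12\Big)\cos\frac{2\pi y_1}\rho\Big],\qquad\mu_Q=(-\partial_2\psi_Q,\partial_1\psi_Q,0,\dots,0).
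\]
Where $\chi_Q=1$, the field is $\omega\rho\sin(2\pi y_2/\rho)e_1$ if $y_3/\rho\in[0,\frac14]+\Z$. It is $\omega\rho\sin(2\pi y_1/\rho)e_2$ if $y_3/\rho\in[\frac12,\frac34]+\Z$.

We have $|\mu_Q|\le C\ell^2$, $|\nabla\mu_Q|\le C\ell^{-q}$ and $\sum_Q\ell^{d-qp}<\infty$. So $\sum_Q\mu_Q$ converges uniformly and in $W^{1,p}$, and both norms tend to zero with $\ell_0$. Let $\mu$ be a sum of countably many such fields, with summable norms, supported in disjoint balls inside a bounded set, and with $\dim\mathcal C\uparrow d-2p/\alpha$.

Each $\operatorname{supp}\mu_Q$ is invariant, and $\mu$ is smooth near it. An integral curve that meets none of these sets is constant. So integral curves are unique. The flow $\Phi_r$ moves only $(y_1,y_2)$ and preserves area in those variables. Theorem \ref{main} gives the upper bound on the dimension. It remains to rule out strong solutions from a point $x$ in one of the sets $\mathcal C$.

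\emph{Step 2: approximate pairs.} Put $s_k=2^{-k}$. For large $n$, call the pause $I_s$ active if $s>s_n$ and $r_s>s_n^q$. Let $X^n,X'^n$ have the same noise, with drift $\mu$ on the active pauses and no drift at other times. Start $X^n$ at $x$. Start $X'^n$ at an independent uniform point of the disc of radius $s_n$ about $x$, parallel to the $(y_1,y_2)$-plane. Put
\[
Y_s=X^n(D_s)\in\R^d,\qquad Z_s=X'^n(D_s)-X^n(D_s)\in\R^2 .
\]
After time $s_n$, the pair $(Y,Z)$ is a Markov process with forward equation
\begin{equation}\label{fw}
\partial_sw=\tfrac12\Delta_yw+\int_{r>s_n^q}(w\circ\Theta_r^{-1}-w)\,\nu(dr),\qquad\Theta_r(y,z)=\big(\Phi_r(y),\Phi_r(y+z)-\Phi_r(y)\big).
\end{equation}
The maps $\Theta_r$ preserve Lebesgue measure. So \eqref{fw} preserves positivity and mass, and does not increase the supremum. By the Nash argument in Lemma \ref{law}, $Y_s$ has density at most $C_ds^{-d/2}$.

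Fix $0<\delta\le\min(\frac18,1-\alpha)$ with $\alpha q(\frac12-\delta)\ge1+2\delta$. Below, $k<n$ is large, and constants do not depend on $k$ or $n$. Let $G_k$ be the set of $(y,z)$ such that $y$ lies in a Whitney cube $Q$ of side $\ell$ with
\[
s_k^{1/2+\delta}\le\ell\le s_k^{1/2-\delta},\qquad\operatorname{dist}(y,\partial Q)\ge3\ell^{3/2},\qquad|z|\le\ell^{3/2}.
\]
We claim that
\begin{equation}\label{bad}
\PP\big((Y_s,Z_s)\notin G_k\big)\le Ck^{d+1}s_k^\delta,\qquad s_{k+1}\le s\le s_k .
\end{equation}
Indeed, $\PP(D_{s_k}>s_k)\le Cs_k^{1-\alpha}$. So, outside an event of probability $Cs_k^{1-\alpha}$, we have $|Y_s-x|<R:=k\sqrt{s_k}$ and $|Z_s|\le Cs_k\le s_k^{\frac32(\frac12+\delta)}$. The cubes meeting $\BB_R(x)$ lie in $\BB_{2R}(x)$ and have $\ell\le R\le s_k^{1/2-\delta}$. Those with $\ell<s_k^{1/2+\delta}$ lie within $Cs_k^{1/2+\delta}$ of $\{y_1=0\}$, so their total volume is at most $CR^{d-1}s_k^{1/2+\delta}$. The boundary layers of width $3\ell^{3/2}$ have total volume at most $CR^{d+1/2}$. The density bound now gives \eqref{bad}.

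\emph{Step 3: a functional inequality.} Define
\[
\mathcal E(F)=\|\nabla_yF\|_2^2+\int_{r>s_n^q}\|F\circ\Theta_r-F\|_2^2\,\nu(dr).
\]
Suppose that $0\le F\le1$ and $\int F(y,z)dz\le s_k^{2q+5}$ for a.e.\ $y$. We claim that
\begin{equation}\label{nash}
\int_{G_k}F^2\le Ck\,s_k^{1+\delta}\,\mathcal E(F)+20s_k^\delta\int F .
\end{equation}
Take $N=s_k^{-\delta}$. For each $y$ occurring in $G_k$, use the $\rho$ of its cube. Then $\rho^2/N^2\ge s_k^{2q+5}$, so Lemma \ref{shear} applies to $F(y,\cdot)$. Pointwise,
\[
F^2\le2\min(\mathcal S_1F,\mathcal S_2F)^2+2(U_1+U_2),\qquad U_i=\int_1^2|F(y,T^i_\tau z)-F(y,z)|^2d\tau .
\]
At most $k$ side lengths occur in $G_k$. By symmetry, it suffices to bound the integral of $U_1$ over the part of $G_k$ with a given $\ell$ by $Cs_k^{1+\delta}\mathcal E(F)$.

Let $\langle z_2\rangle>0$, and let $b\in(-\pi,\pi]$ be congruent to $2\pi z_2/\rho$ modulo $2\pi$. For $\xi\in[0,\rho]^d$ put $y'=y+\xi$ and $a=2\pi y_2'/\rho$. Call $\xi$ favorable if
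\[
y_3'/\rho\in[0,\tfrac14]+\Z\qquad\text{and}\qquad\operatorname{sgn}(b)\cos(a+b/2)\ge\tfrac12 .
\]
One twelfth of all $\xi$ are favorable. We have $N\rho\le\ell^{q+1}$. So for favorable $\xi$ and $r\le N/\omega$, the orbits of $y'$ and $y'+z$ stay where $\chi_Q=1$, and
\[
\Theta_r(y',z)=\big(y'+r\omega\rho\sin(a)\,e_1,\ z+r\omega\sigma\langle z_2\rangle e_1\big),\qquad\sigma=\frac{2\rho\cos(a+b/2)\sin(b/2)}{\langle z_2\rangle}\in[2,2\pi].
\]
Choose $r=\tau N/(\sigma\omega)$. Then $s_n^q<N/(7\omega)\le r\le N/\omega$, and the second component is $T_\tau^1z$. Split the increment in $U_1$ along
\[
(y,z)\ \to\ (y',z)\ \to\ \Theta_r(y',z)\ \to\ (y,T^1_\tau z),
\]
average over the favorable $\xi$, and integrate in $(y,z)$.

The first move contributes at most $C\rho^2\|\nabla_yF\|_2^2$. In the third move, substitute $T^1_\tau z$ for $z$, which preserves area and $z_2$. The move then translates $y$ by $\xi$ and by a multiple of $e_1$. This multiple has size at most $N\rho$ and does not depend on $y_1$. So the contribution is at most $CN^2\rho^2\|\nabla_yF\|_2^2$. In the second move,
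\[
d\tau=\frac{\sigma\omega}N\,dr\le C(N/\omega)^\alpha\,\nu(dr),
\]
so the contribution is at most $C(N/\omega)^\alpha\mathcal E(F)$. All three factors are at most $CN\omega^{-\alpha}\le Cs_k^{1+\delta}$. This proves \eqref{nash}.

\emph{Step 4: lowering the density.} Put $M_k=s_k^{-(d+2q+6)}$. At time $s_n$ the density of $(Y,Z)$ is at most $M_n$. Suppose that at time $s_{k+1}$ it dominates a function $w$ with $0\le w\le M_{k+1}$. Evolve $w$ by \eqref{fw}. The resulting $w_s$ is at most $M_{k+1}$ and stays below the density of $(Y_s,Z_s)$.

We test with a truncation, as in \cite{BG}. Let $M=M_k/2$, and let $H$ be the convex function with $H(0)=0$ and $H'(a)=\min(1,(a-M)_+/M)$. Since $H'$ is $1/M$-Lipschitz,
\[
H'(a)(b-a)\le H(b)-H(a)-\tfrac M2\big(H'(b)-H'(a)\big)^2 .
\]
Put $F_s=H'(w_s)$. Equation \eqref{fw} is a bounded perturbation of the heat equation in $y$ on $L^2$, so we may multiply it by $F_s$ and integrate. This gives $\frac d{ds}\int H(w_s)\le-\frac M2\mathcal E(F_s)$. Since $0\le\int H(w_s)\le1$, there is $s\in[s_{k+1},s_k]$ with $\mathcal E(F_s)\le4/(Ms_k)$.

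We have $F_s\le w_s/M$. Hence $\int F_s\le1/M$, and $\int F_s(y,z)dz\le Cs_k^{-d/2}/M\le s_k^{2q+5}$. Also $F_s=1$ where $w_s\ge M_k$. By \eqref{bad} and \eqref{nash},
\[
\int_{\{w_s\ge M_k\}}w_s\le Ck^{d+1}s_k^\delta+M_{k+1}\int_{G_k}F_s^2\le C'k^{d+1}s_k^\delta .
\]
Delete this part of $w_s$ and evolve the rest up to time $s_k$. By downward induction from $n$, the law of $(Y_{s_k},Z_{s_k})$ has a part with density at most $M_k$ and mass at least $1-C'\sum_{j\ge k}j^{d+1}s_j^\delta$.

\emph{Step 5: conclusion.} Fix $T>0$. For all $n>k$ and $\eta>0$,
\[
\PP(|Z_{s_k}|<\eta)\le C'\sum_{j\ge k}j^{d+1}s_j^\delta+\PP(|Y_{s_k}-x|>1)+CM_k\eta^2 .
\]
Choose $k$, and then $\eta$, so that this is at most $1/4$ for all $n>k$ and $\PP(D_{s_k}>T)\le1/4$. The inactive part of any bounded time interval has length tending to zero, and $\mu$ is continuous. So any limit in law of $(X^n,X'^n)$ is a pair of solutions $X,X'$ of \eqref{SDE} from $x$ with the same $(B,D)$. They differ on $[0,T]$ with probability at least $1/2$.

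Every solution follows $\Phi$, so by Lemma \ref{law} all solutions on $[0,T]$ have the same joint law with $(B,D)$. If one of them were a function of $(B,D)$, then $X$ and $X'$ would both equal that function. This is a contradiction.
\end{proof}

\section{Time-changed Stochastic Control Problem}

We return to \eqref{state} and \eqref{perf}, with $\R^d$-valued controls and any clock as in Section 2. All moments of $E_T$ are finite \cite[Lemma 2.2]{ZC3}. Write $W(t)=B_{E_t}$. The controller's knowledge of the clock is a right-continuous complete filtration $(\mathcal I_t)$ with
\[
\sigma(E_r:r\le t)\subset\mathcal I_t\subset\sigma(D)\qquad\text{up to null sets.}
\]
Put $\mathcal F_t=\mathcal I_t\vee\sigma(W(r):r\le t)$. Let $\mathcal A$ be the set of $(\mathcal F_t)$-progressive controls in $L^2(dt\times\PP)$. The smallest choice of $\mathcal I_t$ gives the filtration of the sub-diffusion, as in \cite{ZC2}. Adding the remaining length of the current pause gives the setting of \cite{ZC3}. The choice $\mathcal I_t=\sigma(D)$ reveals the whole clock, as in \cite{NN}.

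For $u\in\mathcal A$ with state $X$, define $\lambda$ pathwise by
\begin{equation}\label{adj}
-d\lambda(t)=\big(\nabla\mu_0(X)^{\top}\lambda+\nabla f(X)\big)dt+\nabla g(X)\,dE_t,\qquad\lambda(T)=\nabla h(X(T)).
\end{equation}
The \emph{adjoint process} is $p(t)=\EE[\lambda(t)|\mathcal F_t]$.

\begin{tm}\label{control}
(Existence and Uniqueness of the Optimal Control) Let $\mu_0,f,g,h\in C_b^2$. For every $(\mathcal I_t)$ as above and every $x\in\R^d$, $J$ has exactly one maximizer $u^*\in\mathcal A$. Every maximizing sequence converges to $u^*$ in $L^2(dt\times\PP)$. The control $u^*$ has a right-continuous version with left limits, and
\[
u^*(t)=p^*(t)=\nabla v(t,X^*(t))\qquad dt\times\PP\text{-a.e.},
\]
where $v(t,\cdot)$ is the $\mathcal I_t$-measurable value function \eqref{val}.
\end{tm}

\begin{proof}
\emph{Step 1: the value function.} Let $\mathcal R_t(y,u)$ be the pathwise reward over $[t,T]$ when the state starts from $y$ at time $t$. For a fixed control path, its first and second derivatives in $y$ are bounded by $C(1+E_T)$, and $\nabla_y\mathcal R_t(X(t),u)=\lambda(t)$. Put $W^t=W(\cdot\vee t)-W(t)$.

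Enumerate as $U^m(D,W)$ the step controls on rational grids whose value on $[t_i,t_{i+1})$ is a finite sum of terms $1_G(D)\varphi(W(t'_1),\dots,W(t'_l))$. Here the $t_j'\le t_i$ are rational, $G$ belongs to a countable algebra generating $\mathcal I_{t_i}$ up to null sets, and $\varphi$ belongs to a countable dense subset of $C_c$. For each $t$, the controls $U^m(D,W^t)$ are dense among the square integrable controls on $[t,T]$ that are progressive for $\mathcal I$ and $W^t$. Define
\begin{equation}\label{val}
v(t,y)=\sup_m\EE\big[\mathcal R_t(y,U^m(D,W^t))\,\big|\,\mathcal I_t\big].
\end{equation}
To compute these conditional expectations, integrate out $B$ and use a right-continuous version of the conditional law of $D$ given $\mathcal I_t$. Then $v$ is jointly measurable. It satisfies the hypotheses of Corollary \ref{semi} with $L=C\sup_{t\le T}\EE[1+E_T|\mathcal I_t]<\infty$.

Let $u\in\mathcal A$, $t>0$ and $\varepsilon=\sup J-J(u)$. The path $(E_t^{-1/2}B_{sE_t})_{s\le1}$ is independent of $(D,W^t)$, and together with $\mathcal I_t$ it generates $\mathcal F_t$. Freezing this path turns $u$ into a control that is progressive for $\mathcal I$ and $W^t$. By density, and by continuity in $y$, almost surely
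\begin{equation}\label{a}
\EE[\mathcal R_t(y,u)|\mathcal F_t]\le v(t,y)\qquad\text{for all }y .
\end{equation}
Next, switch from $u$ at time $t$ to whichever of $U^1(D,W^t),\dots,U^m(D,W^t)$ is best at $X(t)$. This gives an admissible control. Letting $m\to\infty$,
\begin{equation}\label{b}
\EE\big[v(t,X(t))-\mathcal R_t(X(t),u)\big]\le\varepsilon .
\end{equation}

\emph{Step 2: an approximate feedback law.} Define
\[
\mathcal G(t,y,w)=\sup_{|\xi|\le1}\Big[v(t,y)+w\cdot\xi-\frac L2|\xi|^2-v(t,y+\xi)\Big]\ge0 .
\]
This function is Lipschitz in $y$, and convex and $1$-Lipschitz in $w$. It vanishes exactly when $w\in\partial v(t,y)$. Apply \eqref{a} at $X(t)+\xi$ and use Taylor's formula. This gives
\[
\mathcal G(t,X(t),p(t))\le v(t,X(t))-\EE[\mathcal R_t(X(t),u)|\mathcal F_t].
\]
By \eqref{b}, $\EE\,\mathcal G(t,X(t),p(t))\le\varepsilon$.

For $\eta\in\mathcal A$ with $|\eta|\le1$ and $0<\theta\le1$, Taylor's formula also gives
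\[
J(u+\theta\eta)\ge J(u)+\theta\,\EE\int_0^T(p-u)\cdot\eta\,dt-C\theta^2 .
\]
Take $\eta=(p-u)/|p-u|$ where $p\ne u$, and optimize in $\theta$. For $\varepsilon\le1$ we obtain
\begin{equation}\label{near}
\EE\int_0^T|p-u|\,dt+\EE\int_0^T\mathcal G(t,X(t),u(t))\,dt\le C\sqrt\varepsilon .
\end{equation}

\emph{Step 3: convergence.} Let $u^n$ be a maximizing sequence, with states $X^n=x+A^n+W$. The $u^n$ are bounded in $L^2$, so the $A^n$ are tight. For a fixed clock and $\theta>0$, the functional
\[
\int_0^T\Big[\mathcal G\big(t,X,\dot A-\mu_0(X)\big)+\theta|\dot A|^2\Big]dt
\]
is lower semicontinuous under uniform convergence of $(A,B)$, by convexity in $\dot A$. Use Remark \ref{limits} and \eqref{near}, and then let $\theta\to0$. It follows that both components of any limit in law of $(X^n,X^m)$ satisfy \eqref{incl}. In particular, they are drifted sub-diffusions with $K=\|\mu_0\|_\infty+L$. By Corollary \ref{semi} they coincide. Hence $X^n$ converges uniformly in probability to a process $X^*$.

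By \eqref{adj} and dominated convergence, the adjoint processes converge in $L^2(dt\times\PP)$ to some $p^*$. By \eqref{near}, $u^n\to u^*:=p^*$ in $L^1$. Thus $u^*\in\mathcal A$, with state $X^*$ and adjoint process $p^*$. The terms of $J(u^n)$ involving $f,g,h$ converge, so $u^*$ is optimal by Fatou's lemma. Consequently $\|u^n\|_2\to\|u^*\|_2$, and the convergence holds in $L^2$.

Every maximizing sequence therefore converges. Alternating two maximizers shows that they are equal. Taking $\varepsilon=0$ in \eqref{near} gives $u^*(t)\in\partial v(t,X^*(t))$. Since $X^*(t)$ has a density given the clock, this subdifferential is almost surely the single point $\nabla v(t,X^*(t))$. Finally, $\lambda$ is continuous and bounded by $C(1+E_T)$. Its optional projection on $(\mathcal F_{t+})$ is therefore right-continuous with left limits, and it agrees with $p^*$ for almost every $t$.
\end{proof}

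\begin{exmp}
(Choosing between Two Targets) Let $d=1$, $x=0$, $\mu_0=f=g=0$ and $h(y)=-a\cos y$ with $aT>1$. Without noise, optimal controls are constants that maximize $-Tu^2/2-a\cos(Tu)$. This even function has a strict local minimum at $0$, so there are at least two optimal controls. Now add the noise $B_{E_t}$, which moves only on a set of times of Lebesgue measure zero. The reward is not concave, so the sufficient condition of \cite{NN} does not apply. Theorem \ref{control} shows that there is exactly one optimal control.
\end{exmp}

\begin{thebibliography}{99}

\bibitem{Am} L. Ambrosio, Transport equation and Cauchy problem for BV vector fields. Invent. Math. 158 (2004), 227--260.

\bibitem{Be} J. Bertoin, L\'evy Processes. Cambridge University Press (1996).

\bibitem{BG} L. Boccardo, T. Gallou\"et, Non-linear elliptic and parabolic equations involving measure data. J. Funct. Anal. 87 (1989), 149--169.

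\bibitem{BCD} E. Bru\`e, M. Colombo, C. De Lellis, Positive solutions of transport equations and classical nonuniqueness of characteristic curves. Arch. Ration. Mech. Anal. 240 (2021), 1055--1090.

\bibitem{BLM} O. Butkovsky, K. L\^e, T. Matsuda, Strong well-posedness and path-by-path uniqueness for fractional SDEs with integrable drifts. arXiv:2611.16344.

\bibitem{CC} L. Caravenna, G. Crippa, A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation. arXiv:1812.06817.

\bibitem{CJ} N. Champagnat, P.-E. Jabin, Strong solutions to stochastic differential equations with rough coefficients. Ann. Probab. 46 (2018), 1498--1541.

\bibitem{CD} G. Crippa, C. De Lellis, Estimates and regularity results for the DiPerna--Lions flow. J. Reine Angew. Math. 616 (2008), 15--46.

\bibitem{De} K. Deimling, Multivalued Differential Equations. De Gruyter (1992).

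\bibitem{DL} R. J. DiPerna, P.-L. Lions, Ordinary differential equations, transport theory and Sobolev spaces. Invent. Math. 98 (1989), 511--547.

\bibitem{Fi} A. Figalli, Existence and uniqueness of martingale solutions for SDEs with rough or degenerate coefficients. J. Funct. Anal. 254 (2008), 109--153.

\bibitem{GG} O. Gabber, Z. Galil, Explicit constructions of linear-sized superconcentrators. J. Comput. System Sci. 22 (1981), 407--420.

\bibitem{GK} I. Gy\"ongy, N. Krylov, Existence of strong solutions for It\^o's stochastic equations via approximations. Probab. Theory Related Fields 105 (1996), 143--158.

\bibitem{HR} E. Hess-Childs, K. Rowan, Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883.

\bibitem{JM} J. Jacod, J. M\'emin, Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e. S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850 (1981), 529--546.

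\bibitem{Ko} K. Kobayashi, Stochastic calculus for a time-changed semimartingale and the associated stochastic differential equations. J. Theoret. Probab. 24 (2011), 789--820.

\bibitem{KR} N. V. Krylov, M. R\"ockner, Strong solutions of stochastic equations with singular time dependent drift. Probab. Theory Related Fields 131 (2005), 154--196.

\bibitem{LR} Y. Le Jan, O. Raimond, Integration of Brownian vector fields. Ann. Probab. 30 (2002), 826--873.

\bibitem{LS} P.-L. Lions, B. Seeger, Transport equations and flows with one-sided Lipschitz velocity fields. Arch. Ration. Mech. Anal. 248 (2024).

\bibitem{LZ} D. Luo, G. Zhao, Strong solvability and its failure for critical SDEs. arXiv:2610.41128.

\bibitem{NN} E. Nane, Y. Ni, Time-changed stochastic control problem and its maximum principle theory. arXiv:1905.11921.

\bibitem{Na} J. Nash, Continuity of solutions of parabolic and elliptic equations. Amer. J. Math. 80 (1958), 931--954.

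\bibitem{Ro} K. Rowan, On anomalous diffusion in the Kraichnan model and correlated-in-time variants. Arch. Ration. Mech. Anal. 248 (2024).

\bibitem{Ve} A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations. Math. USSR-Sb. 39 (1981), 387--403.

\bibitem{ZC1} S. Zhang, Z.-Q. Chen, Stochastic maximum principle for sub-diffusions and its applications. arXiv:2305.03676.

\bibitem{ZC2} S. Zhang, Z.-Q. Chen, Stochastic maximum principle for multi-dimensional sub-diffusions with general subordinators. arXiv:2612.45299.

\bibitem{ZC3} S. Zhang, Z.-Q. Chen, Dynamic programming principle and viscosity solutions of Hamilton--Jacobi--Bellman equations for sub-diffusions. arXiv:2612.47124.

\end{thebibliography}
\end{document}
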